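\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}{Question}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Sharp $\kappa^{2/3}$ Cold-Start Barrier for OBABO and BAOAB\\
in Smooth Robust Regression with Replicated Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

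\begin{document}
\maketitle

\begin{abstract}
Bou-Rabee proved that no fixed tuning of the Strang splittings of kinetic
Langevin dynamics mixes in $o(\kappa)$ steps from cold starts on all targets
of condition number $\kappa$. The metastable targets in that proof are built
from the tuning. We determine how much of the obstruction remains when the
target is an ordinary posterior and the tuning is chosen afterwards.

Consider robust regression in fixed dimension with a standard Gaussian prior
and the Huber or log-cosh loss. Suppose that the $N$ responses have a bounded
empirical exponential moment and that each point of a fixed finite design
receives at least a fixed fraction of them. Then $\kappa\asymp N$. For every
such data set with $N$ large, and every numerically stable tuning, OBABO and
BAOAB need at least order $\kappa^{2/3}$ steps to approach their invariant
laws from some state of norm polynomial in $N$. The tuning that is optimal
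for Gaussian targets needs $\exp(c\sqrt\kappa)$ steps. For the log-cosh loss
we prove an upper bound of order $\kappa^{2/3}$, up to logarithms.

The upper bound also covers logistic regression with bounded covariates and
nondegenerate observed information. The lower bounds cover logistic regression
with a replicated design and balanced labels. Where both apply, at friction
$\log^2N$ the mixing time changes from polynomial to at least stretched
exponential at step size $\kappa^{-2/3+o(1)}$, far below the linear stability
limit. The lower bounds use Bang's plank lemma to find cycles that jump over
the curvature of the likelihood.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Fix a potential $U:\R^d\to\R$ and a friction $\gamma>0$. The kinetic Langevin
dynamics
\[
 dX_t=V_t\,dt,\qquad dV_t=-\nabla U(X_t)\,dt-\gamma V_t\,dt+\sqrt{2\gamma}\,dW_t
\]
is commonly simulated by the splittings OBABO \cite{BP} and BAOAB \cite{LM}.
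Suppose that the curvature of $U$ lies in $[1,\kappa]$. If $U$ is quadratic, a
step size $h\asymp\kappa^{-1/2}$ and a friction of order one give a relaxation
time of order $\sqrt\kappa$ steps. Bou-Rabee \cite{BR} showed that this
acceleration is lost on the full class: among tunings that depend only on the
curvature bounds and the dimension, no cold-start bound of order $o(\kappa)$
is possible.

In that theorem the target is selected last. Its metastable cycle lies on a
potential that is constructed from $(h,\gamma)$ and then dilated. In
applications the order is reversed. One is given a posterior, typically with
a potential of the form
\begin{equation}\label{eq:U}
 U(x)=\frac{\abs x^2}2+\Phi(x),\qquad \Phi(x)=\sum_{j=1}^N\rho_j(\ip{a_j}x),
\end{equation}
where the $a_j\in\R^d$ are covariates and the $\rho_j$ are convex losses, and
one tunes the sampler to it. Such posteriors are nearly Gaussian for large
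$N$, so one might expect them to allow the Gaussian rate.

\begin{question}\label{q}
Does the obstruction of \cite{BR} occur for standard regression posteriors,
when the tuning may depend on the data? If it does, what is the best possible
order of the cold-start mixing time?
\end{question}

\subsection{Contributions}

We answer Question~\ref{q} for smooth robust regression with a replicated
design. The obstruction occurs for every admissible data set, and the best
order is $\kappa^{2/3}$ up to logarithms (Corollary~\ref{cor:sharp}). The
simplest instance is the posterior of the log-odds of a coin, under a standard
normal prior, after $N$ tosses of which half are heads:
\begin{equation}\label{eq:coin}
 U(x)=x^2/2+N\log\cosh(x/2).
\end{equation}
Both bounds are governed by the quantity
\begin{equation}\label{eq:Theta}
 \Theta=h^3N^2/\gamma .
\end{equation}

For the lower bounds, note that $\Phi$ is almost affine outside narrow slabs
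around the hyperplanes $\ip{a_j}x=0$. A continuous path must cross these slabs,
but a discrete one can jump over them. We find a cycle of period $2m$ whose
points all stay at distance of order $\ell=h^2Nm$ from every hyperplane. It
survives friction for $m$ up to order $(\gamma h)^{-1/2}$, that is, for
$\ell^2$ up to order $\Theta$. Deviations from the cycle behave like the chain
for the prior, so escape takes at least $e^{c\ell^2}$ steps. No dilation is
needed. A tuning that avoids these cycles is too slow in the Gaussian tails.

For the upper bound we use the modified energy of the Verlet scheme. Its
one-step error is too large at the velocities produced by a cold start. However,
that error is controlled by the curvature met during the step. Because
$\nabla\Phi$ is bounded, a summation by parts bounds the total curvature met
along any trajectory. The relative energy gain therefore averages
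$O(\gamma h\Theta)$ per step, and friction absorbs it when $\Theta$ is small
enough.

\subsection{Setting and notation}

Let $\mathrm A_t(x,v)=(x+tv,v)$ and $\mathrm B_t(x,v)=(x,v-t\nabla U(x))$. Let
$\mathrm O_t$ replace $v$ by $e^{-\gamma t}v+(1-e^{-2\gamma t})^{1/2}\xi$, with
a fresh standard Gaussian $\xi$. Throughout, $Q$ is the kernel of either
\[
 \mathrm O_{h/2}\mathrm B_{h/2}\mathrm A_h\mathrm B_{h/2}\mathrm O_{h/2}
 \qquad\text{or}\qquad
 \mathrm B_{h/2}\mathrm A_{h/2}\mathrm O_h\mathrm A_{h/2}\mathrm B_{h/2},
\]
and every result holds for both. The chain is $Z_k=(X_k,V_k)$. We write
\[
 \beta=e^{-\gamma h},\qquad \eta=1-\beta,\qquad s=h^2(1+\beta)/2 .
\]

The potential is always \eqref{eq:U}, with covariates that are not all zero.
Its minimizer is $x_*$, and $U_*=U(x_*)$. The orthogonal projection onto the
span of the covariates is $P$. Fix a constant $M\ge2$. The lower bounds use the
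first of the following assumptions and the upper bound uses the second.

\begin{assumption}[Robust loss and replicated design]\label{a1}
We have $\rho_j(t)=\rho(t-y_j)$, where $\rho$ is convex, $\rho'$ is
$M$-Lipschitz, and $\abs{\rho'(t)-\operatorname{sign}t}\le Me^{-\abs t/M}$.
The responses satisfy $\sum_je^{\abs{y_j}/M}\le2N$. The covariates satisfy
$1/M\le\abs{a_j}\le M$, and every vector that occurs among them occurs at least
$N/M$ times.
\end{assumption}

\begin{assumption}[Smooth losses and nondegenerate information]\label{a2}
Each $\rho_j$ is convex and $C^4$, with
$\abs{\rho_j'},\abs{\rho_j''},\abs{\rho_j'''}\le M$ and
$\abs{\rho_j''''}\le M\rho_j''$. Moreover $\abs{a_j}\le M$ and
$\nabla^2\Phi(x_*)\succeq(N/M)P$.
\end{assumption}

Assumption~\ref{a1} allows the Huber and log-cosh losses. By the law of large
numbers, its condition on the responses holds for typical data, with a suitable
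$M$, when the errors are i.i.d.\ with an exponential moment. For the log-cosh
loss and a fixed finite design, Assumption~\ref{a1} implies
Assumption~\ref{a2} with a larger $M$ (Lemma~\ref{lem:models}).

The logistic losses $\log(1+e^{\pm t})$ meet the derivative conditions of
Assumption~\ref{a2}. Their average is $\log\cosh(t/2)+\log2$. Hence logistic
regression with equally many labels of each kind at each design point is a
log-cosh model with covariates $a_j/2$ and zero responses.

Under either assumption $\nabla\Phi$ is bounded, so the best strong convexity
constant of $U$ is $1$. The condition number $\kappa$ is therefore the
Lipschitz constant of $\nabla U$, and $\kappa\asymp N$ by
Lemma~\ref{lem:models}. As in \cite{BR}, a tuning is \emph{numerically stable}
if $h<2/\sqrt\kappa$. The kernel then has an invariant law by
\cite[Lemma~6.1]{BR}, since it is a bounded continuous perturbation of a stable
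Gaussian autoregression. Let $\pi$ be any invariant law, and define
\[
 \tmix(z)=\inf\{n:\norm{\delta_zQ^n-\pi}_{\TV}\le1/4\},\qquad
 T(h,\gamma)=\sup_{\abs z\le N^3}\tmix(z).
\]
Positive constants $c,C$ depend only on $(d,M)$ and may change from line to
line. The phrase ``$N$ large'' means $N\ge N_0(d,M)$.

\subsection{Main results}

\begin{theorem}[Lower bound for every data set]\label{thm:lower}
Under Assumption~\ref{a1}, for $N$ large, every numerically stable tuning
satisfies
\[
 T(h,\gamma)\ge cN^{2/3}(\log N)^{1/3}.
\]
\end{theorem}

Tunings for which $\Theta$ is large are far slower than this.

\begin{theorem}[Metastability]\label{thm:meta}
Under Assumption~\ref{a1}, let $N$ be large, $h<2/\sqrt\kappa$ and
$\gamma\ge h^{1/3}$. For every $\ell$ with $C\log N\le\ell\le c\sqrt\Theta$,
there is a state $z=(x,v)$ such that
\[
 \abs z\le CN,\qquad \abs x\le\frac{C\ell^2}{h^2N},\qquad
 \tmix(z)\ge e^{c\ell^2}.
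\]
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumption~\ref{a2}, let $N$ be large, and suppose that
\[
 C\log N\le\gamma\le N^{1/4},\qquad N^{-1}\le h\le c\,(\gamma N^2)^{-1/3}.
\]
Then $T(h,\gamma)\le C(\gamma/h)\log N$.
\end{theorem}

For example, the tuning $\gamma=\log^2N$, $h=N^{-2/3}/\log N$ depends on the
sample size alone and gives $T\le CN^{2/3}\log^4N$.

\begin{corollary}[Sharpness of the exponent $2/3$]\label{cor:sharp}
Let Assumptions~\ref{a1} and~\ref{a2} hold and let $N$ be large.
\begin{enumerate}
\item[\rm(i)] With the infimum taken over numerically stable tunings,
\[
 c\kappa^{2/3}(\log\kappa)^{1/3}\le\inf T(h,\gamma)
 \le C\kappa^{2/3}(\log\kappa)^{7/3}.
\]
\item[\rm(ii)] Let $\gamma=\log^2N$ and $h=N^{-\alpha}$, with $N$ large also in
terms of $\alpha$. If $2/3<\alpha\le1$, then $T\le CN^\alpha\log^3N$. If
$1/2<\alpha<2/3$, then $T\ge\exp(cN^{2-3\alpha}/\log^2N)$.
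\item[\rm(iii)] The optimal Gaussian tuning of \cite[Corollary~4.3]{BR},
\[
 h=\frac2{\sqrt{\kappa+1}},\qquad
 \gamma=\sqrt{\kappa+1}\,\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},
\]
has $T\ge e^{c\sqrt\kappa}$. It also has $\tmix(x,v)\ge N^{c\log N}$ for a
state with $\abs x\le C\log^2N$. This part needs only Assumption~\ref{a1}.
\end{enumerate}
\end{corollary}

\subsection{Related work}

The closest work is \cite{BR}. From it we take the noisy heavy-ball form of the
splittings, the division into a quadratic and a cycling case, and the
comparison of two chains started at different points of a cycle. Its cycles
come from Lessard, Recht and Packard \cite{LRP} and from Goujaud, Taylor and
Dieuleveut \cite{GTD}. Fotopoulos, Helcig, Deck and Alsbach \cite{FHDA} have
since obtained such cycles in one dimension. Sharma \cite{Sharma} has proved
non-acceleration in Wasserstein distance for other samplers of heavy-ball
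type. These are worst-case results over a function class, with potentials
designed for the parameters. They give no lower bound for a prescribed
posterior.

Resonances of Verlet-type schemes below the linear stability limit are known in
molecular dynamics \cite{SMSS,GJ}. Postulating a periodic sign pattern and then
checking it against the linear response is the classical way to find
oscillations in relay systems \cite{Tsypkin}. We choose the pattern by the
sign-maximization argument from Bang's solution of the plank problem
\cite{Bang}. This is what allows an arbitrary finite design in any dimension.

The contraction estimates of Leimkuhler, Paulin and Whalley \cite{LPW} give
upper bounds of order $\kappa$ for OBABO and BAOAB. Sublinear dependence on
$\kappa$ is known, under various assumptions, for other algorithms: randomized
midpoints \cite{ACZ}, path-space correction \cite{CCRZ}, a proximal bouncy
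particle sampler \cite{CCLZ}, and Metropolis adjustment with a persistent
uniform variable \cite{BR2}. Those results concern accuracy for the target and
track the dimension, which we do not. We know of no earlier sublinear
cold-start bound for the unmodified splittings on the posteriors considered
here.

Our modified energy is the standard one \cite[Chapter~IX]{HLW}. Verlet energies
were recently applied to the noise-free heavy-ball method in \cite{VE},
starting from a bound on the initial objective gap. The cross term in our
Lyapunov function is a discrete form of the usual one \cite{MSH}. Bounding
higher derivatives of the logistic loss by its second derivative follows Bach
\cite{Bach}.

\subsection{Organization of the paper}

Section~\ref{sec:HB} recalls the heavy-ball form and collects elementary
estimates. Section~\ref{sec:cycle} constructs the cycles.
Section~\ref{sec:lower} proves Theorems~\ref{thm:lower} and~\ref{thm:meta}.
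Section~\ref{sec:upper} proves Theorem~\ref{thm:upper} and
Corollary~\ref{cor:sharp}. Section~\ref{sec:scope} describes the limits of the
results.

\section{The position recursion and its linear part}\label{sec:HB}

The following is contained in Propositions~2.1 and~6.2 of \cite{BR} and their
proofs. Here $\xi_k,\xi_k'$, $k\ge1$, are the independent standard Gaussians
that drive the chain, and $\xi_0=0$.

\begin{proposition}[Heavy-ball form]\label{prop:HB}
For $k\ge0$,
\begin{align}
 X_{k+1}&=(1+\beta)X_k-\beta X_{k-1}-s\nabla U(X_k)+\zeta_{k+1},\label{eq:HB}\\
 V_k&=\alpha_1\frac{X_k-X_{k-1}}h-\alpha_2\frac h2\nabla U(X_k)+\alpha_3\xi_k,
 \label{eq:V}
\end{align}
where \eqref{eq:V} at $k=0$ defines $X_{-1}$. For OBABO,
\[
 (\alpha_1,\alpha_2,\alpha_3)=(\sqrt\beta,\sqrt\beta,\sqrt\eta),\qquad
 \zeta_{k+1}=h\sqrt\eta\,(\sqrt\beta\,\xi_k+\xi'_{k+1}).
\]
For BAOAB,
\[
 (\alpha_1,\alpha_2,\alpha_3)
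 =\Bigl(\frac{2\beta}{1+\beta},1,\frac{\sqrt{1-\beta^2}}{1+\beta}\Bigr),\qquad
 \zeta_{k+1}=\frac h2\sqrt{1-\beta^2}\,(\xi_k+\xi_{k+1}).
\]
\end{proposition}

We may thus specify an initial state by the pair $(X_0,X_{-1})$. In both cases,
for a unit vector $e$ and finitely many scalars $c_k$,
\begin{equation}\label{eq:noise}
 \operatorname{Var}\Bigl(\sum_kc_k\ip e{\zeta_k}\Bigr)
 \le h^2(1-\beta^2)\sum_kc_k^2 .
\end{equation}

For $0<\lambda\le h^{-2}$, let $\theta_1,\theta_2$ be the roots of
$\theta^2-(1+\beta-s\lambda)\theta+\beta$, with
$\abs{\theta_1}\ge\abs{\theta_2}$. Put
$\psi_k=\sum_{i=0}^k\theta_1^i\theta_2^{k-i}$. The solution of
$u_{k+1}=(1+\beta-s\lambda)u_k-\beta u_{k-1}+r_{k+1}$ is
\begin{equation}\label{eq:duhamel}
 u_k=\psi_ku_0-\beta\psi_{k-1}u_{-1}+\sum_{j=1}^k\psi_{k-j}r_j,\qquad k\ge1.
\end{equation}

\begin{lemma}[Linear estimates]\label{lem:linear}
The roots lie in the open unit disc, and the following hold.
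\begin{enumerate}
\item[\rm(i)] The centered Gaussian $\sum_{j=1}^k\psi_{k-j}\ip e{\zeta_j}$ has
variance at most $4/(3\lambda)$.
\item[\rm(ii)] For $\lambda=1$,
\[
 1-\abs{\theta_1}\le\min\{\eta,4s/\eta\},\qquad \abs{1-\theta_2}\ge\sqrt s,\qquad
 s\sum_{k\ge0}\abs{\psi_k}\le\max\{1,4s/\eta^2\}.
\]
If also $\eta^2\ge4s$, then the roots are positive and
$1-\theta_1\ge s/(\eta+s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The roots have positive sum and product $\beta$. The numbers $1-\theta_i$ have
sum $\eta+s\lambda$ and product $s\lambda$. So the roots lie in $(0,1)$ if
$(\eta+s\lambda)^2\ge4s\lambda$. Otherwise they are conjugate, of modulus
$\sqrt\beta$, and
\begin{equation}\label{eq:im}
 4(\operatorname{Im}\theta_1)^2=4s\lambda-(\eta+s\lambda)^2 .
\end{equation}

The variance formula for a second-order autoregression gives
\[
 \sum_k\psi_k^2=\frac{1+\beta}{\eta s\lambda\,(2+2\beta-s\lambda)}.
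\]
By \eqref{eq:noise}, the variance in (i) is therefore at most
$\lambda^{-1}(1-h^2\lambda/4)^{-1}\le4/(3\lambda)$.

Let $\lambda=1$. In all cases $\abs{\theta_1}\ge\sqrt\beta\ge1-\eta$ and
$\abs{1-\theta_2}\ge\abs{1-\theta_1}$, so $\abs{1-\theta_2}\ge\sqrt s$. For
real roots, $(\eta+s)/2\le1-\theta_2\le\eta+s$. Hence
$s/(\eta+s)\le1-\theta_1\le2s/\eta$, and $\sum\abs{\psi_k}=1/s$. For nonreal
roots, $\eta<4s/\eta$ and $\sum\abs{\psi_k}\le(1-\sqrt\beta)^{-2}\le4/\eta^2$.
\end{proof}

\begin{lemma}[The regression models]\label{lem:models}
Under either assumption, $\abs{\nabla\Phi}\le CN$ and $cN\le\kappa\le CN$.
Suppose that Assumption~\ref{a1} holds with $\rho=\log\cosh$, and let $\cA$ be
the set of distinct covariates. Then Assumption~\ref{a2} holds with a constant
depending only on $M$ and $\cA$.
\end{lemma}

\begin{proof}
The upper bounds are immediate; note that $\abs{\rho'}\le1$ under
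Assumption~\ref{a1}. Under Assumption~\ref{a2}, $\kappa\ge N/M$. Under
Assumption~\ref{a1}, Markov's inequality shows that at most $N/(2M)$ responses
exceed $M\log(4M)$ in absolute value. So every $a\in\cA$ carries at least
$N/(2M)$ responses below this bound. For a large constant $t$, each of these
contributes at least $\abs a^2$ to $\ip{\nabla\Phi(ta)-\nabla\Phi(-ta)}a$, and
the other terms are nonnegative. Thus $\kappa\ge cN$.

For $\rho=\log\cosh$ we have $0<\rho''\le1$, $\abs{\rho'''}\le2\rho''$ and
$\abs{\rho''''}\le4\rho''$. Allow constants to depend on $\cA$. Since
$\rho(t)=\abs t+O(1)$ and $\sum\abs{y_j}\le2MN$, we get
$\Phi(x)\ge cN\abs{Px}-CN$ and $\Phi(0)\le CN$. Also $x_*=-\nabla\Phi(x_*)$
lies in the range of $P$. Hence $\abs{x_*}\le C$, and the bounded responses give
$\nabla^2\Phi(x_*)\succeq cN\sum_{a\in\cA}aa^\top\succeq cNP$.
\end{proof}

\section{Cycles that jump over the curvature}\label{sec:cycle}

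Assumption~\ref{a1} holds in this section and the next. Let $\cA$ be the set of
distinct covariates and $N_a\ge N/M$ the multiplicity of $a\in\cA$. Fix an
integer $m\ge1$. Call a sequence $(u_k)_{k\in\mathbb Z}$ \emph{antiperiodic} if
$u_{k+m}=-u_k$, and write
\[
 \norm u=\max_k\abs{u_k},\qquad (\partial u)_k=u_k-u_{k-1},\qquad
 (\Delta u)_k=u_{k+1}-2u_k+u_{k-1}.
\]
Let $g$ be the antiperiodic scalar sequence with $g_k=(m-2\abs k)/4$ for
$\abs k\le m$. Then $-\Delta g$ equals $1$ at $k=0$ and vanishes for
$0<\abs k<m$. So the inverse of $-\Delta$ on antiperiodic sequences is the
symmetric operator $(\Gamma u)_k=\sum_{l=1}^mg_{k-l}u_l$, and
\begin{equation}\label{eq:green}
 \norm{\Gamma u}\le\frac{m^2}4\norm u,\qquad
 \norm{\partial\Gamma u}\le\frac m2\norm u .
\end{equation}
To signs $\sigma_{a,k}\in\{-1,1\}$, antiperiodic in $k$, associate the sequence
\[
 f_k=\sum_{a\in\cA}N_a\sigma_{a,k}\,a,\qquad\text{so that }\norm f\le MN .
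\]
The vector $f_k$ is the limiting value of $\nabla\Phi$ deep inside the cone
where $\sigma_{a,k}\ip ax>0$ for every $a$. The next lemma finds signs for
which the response to these forces lies deep inside the same cones.

\begin{lemma}[Choice of signs]\label{lem:bang}
There are antiperiodic signs such that
\[
 \sigma_{a,k}\ip a{(\Gamma f)_k}\ge\frac m4N_a\abs a^2
 \qquad\text{for all }a\in\cA,\ k\in\mathbb Z.
\]
\end{lemma}

\begin{proof}
Following \cite{Bang}, choose the signs to maximize
$\sum_{k=1}^m\ip{f_k}{(\Gamma f)_k}$. Since $g_0=m/4$, reversing
$\sigma_{a,k}$ and its antiperiodic copies changes this sum by
\[
 -4N_a\sigma_{a,k}\ip a{(\Gamma f)_k}+mN_a^2\abs a^2 .
\]
By maximality the change is nonpositive.
\end{proof}

The sequence $s\Gamma f$ is the cycle in the absence of friction and prior. For
the coin \eqref{eq:coin}, positive signs on $1\le k\le m$ give the parabolic arc
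$\frac{sN}4\bigl(k(m+1-k)-\frac m2\bigr)$. It ends at $sNm/8$, and its next
point is $-sNm/8$. We now restore the friction and the prior. Set
\[
 c_0=1/(4M^5),\qquad C_0=192M^4.
\]

\begin{proposition}[Cycle with a tube of nearly constant likelihood force]
\label{prop:cycle}
Let $N\ge2$ and suppose that
\begin{equation}\label{eq:mcond}
 \eta m^2\le c_0,\qquad sm^3\le c_0,\qquad \ell:=sNm\ge C_0\log N .
\end{equation}
With the signs of Lemma~\ref{lem:bang}, there is an antiperiodic sequence
$x^\circ$ such that
\begin{equation}\label{eq:cycle}
 x^\circ_{k+1}=(1+\beta-s)x^\circ_k-\beta x^\circ_{k-1}-sf_k,\qquad
 \norm{x^\circ}\le M\ell m,\qquad\norm{\partial x^\circ}\le M\ell .
\end{equation}
Moreover, if $\abs{x-x_k^\circ}\le R:=\ell/(16M^4)$, then
\begin{equation}\label{eq:tube}
 \sigma_{a,k}\ip ax>0\quad\text{for all }a\in\cA,\qquad
 \abs{\nabla\Phi(x)-f_k}\le M^2N^{-5}.
\end{equation}
\end{proposition}

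\begin{proof}
The recursion reads $(\Delta+\eta\partial+s)x^\circ=-sf$. With
$x^\circ=s\Gamma\varphi$ it becomes
\[
 \varphi=f+(\eta\partial\Gamma+s\Gamma)\varphi .
\]
By \eqref{eq:green} and \eqref{eq:mcond}, the operator in parentheses has norm
at most $c_0/m\le1/2$. So there is a solution with
$\norm{\varphi-f}\le2c_0MN/m$ and $\norm\varphi\le2MN$. This gives
\eqref{eq:cycle}, and also $\norm{x^\circ-s\Gamma f}\le c_0M\ell/2$.

For $\abs{x-x^\circ_k}\le R$, Lemma~\ref{lem:bang} now yields
\[
 \sigma_{a,k}\ip ax\ge\frac\ell{4M^3}-\frac{c_0M^2\ell}2-MR
 =\frac\ell{16M^3}\ge12M\log N .
\]
Every response satisfies $\abs{y_j}\le M\log(2N)\le6M\log N$. Thus
$\ip{a_j}x-y_j$ has sign $\sigma_{a_j,k}$ and absolute value at least
$6M\log N$. At that point $\rho'$ differs from $\sigma_{a_j,k}$ by at most
$MN^{-6}$. Summing over $j$ proves \eqref{eq:tube}.
\end{proof}

\section{Proofs of the mixing time lower bounds}\label{sec:lower}

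Here $N$ is large and $h<2/\sqrt\kappa$, so that $h\le1$ and $sN\le C$. If the
laws at time $n$ from two initial states are more than $1/2$ apart in total
variation, then one of them is more than $1/4$ from $\pi$. Distance to $\pi$ is
nonincreasing, so that initial state has $\tmix>n$.

\subsection{The quadratic case}

\begin{proposition}[Slow return from the tails]\label{prop:Q}
Let $N^{-3/4}\le q\le1/2$. If $\min\{\eta,4s/\eta\}\le q$, then
$T(h,\gamma)\ge\lfloor(\log N)/(8q)\rfloor$.
\end{proposition}

\begin{proof}
Let $n=\lfloor(\log N)/(8q)\rfloor$, so that $1\le n\le N$. Take the roots for
$\lambda=1$ and a unit vector $e$. Start from $X_0=X_{-1}=\pm N^2e$. By
\eqref{eq:V}, these two states have norm at most $N^3$. By \eqref{eq:HB}, the
complex numbers $w_k=\ip e{X_k}-\theta_2\ip e{X_{k-1}}$ satisfy
\[
 w_{k+1}=\theta_1w_k+\ip e{\zeta_{k+1}-s\nabla\Phi(X_k)} .
\]
Hence $\E\abs{w_n-\theta_1^nw_0}\le n(h+CsN)\le C\sqrt s\,N^{3/2}$. On the
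other hand, Lemma~\ref{lem:linear}(ii) gives
\[
 \abs{\theta_1^nw_0}\ge e^{-2qn}\sqrt s\,N^2\ge\sqrt s\,N^{7/4}.
\]
With probability at least $1-CN^{-1/4}$, therefore, $w_n$ lies in the open disc
with center $\theta_1^nw_0$ and radius $\abs{\theta_1^nw_0}$. The two starts
give disjoint discs. Since $w_n$ is a function of $Z_{n-1}$ and fresh noise,
the two laws of $Z_{n-1}$ are more than $1/2$ apart.
\end{proof}

\subsection{The cycling case}

\begin{proposition}[Confinement near the cycle]\label{prop:C}
Suppose that \eqref{eq:mcond} holds and $\eta\ge N^{-2}$. Then some state
$z=(x,v)$ with $\abs z\le CN$ and $\abs x\le M\ell m$ has
$\tmix(z)\ge e^{c\ell^2}$.
\end{proposition}

\begin{proof}
Start from $(X_0,X_{-1})=(x_0^\circ,x^\circ_{-1})$. By \eqref{eq:V} and
\eqref{eq:cycle}, this state has norm at most $CN(1+sm^2+\sqrt s\,m)\le CN$.
Subtract \eqref{eq:cycle} from \eqref{eq:HB} and apply \eqref{eq:duhamel} with
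$\lambda=1$:
\[
 X_k-x^\circ_k=\sum_{j=1}^k\psi_{k-j}\zeta_j
 -s\sum_{j=1}^k\psi_{k-j}\bigl(\nabla\Phi(X_{j-1})-f_{j-1}\bigr).
\]
By Lemma~\ref{lem:linear}(i), the first sum has norm at most $R/2$ for all
$k\le n$, except on an event of probability at most $2dn\,e^{-3R^2/(32d)}$.

Work outside this event, and suppose that $\abs{X_j-x_j^\circ}\le R$ for all
$j<k$. By \eqref{eq:tube} and Lemma~\ref{lem:linear}(ii), the second term has
norm at most $4N^4\cdot M^2N^{-5}\le R/2$. By induction,
$\abs{X_k-x^\circ_k}\le R$ for all $k\le n$. In particular $\ip a{X_n}$ has sign
$\sigma_{a,n}$ for each $a\in\cA$.

The same argument applies to the shifted cycle $x^\circ_{k+m}=-x^\circ_k$ and
gives the opposite signs. For $n=\lceil e^{c\ell^2}\rceil$ with $c$ small, each
exceptional event has probability less than $1/4$. The two laws at time $n$ are
then more than $1/2$ apart.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:meta}}

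\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set $C_1=8C_0/\sqrt{c_0}$ and $q=(C_1N^{-1}\log N)^{2/3}$. If
$\min\{\eta,4s/\eta\}\le q$, then Proposition~\ref{prop:Q} gives the result.

Otherwise $\eta>q$ and $s>q\eta/4>q^2/4$. In particular
$N^{-2}\le\eta<4s/q\le CN^{-1/3}$. Hence
\[
 m=\bigl\lfloor\min\{(c_0/\eta)^{1/2},(c_0/s)^{1/3}\}\bigr\rfloor
\]
is at least $1$, and it satisfies the first two conditions of \eqref{eq:mcond}.
For the third,
\[
 sNm\ge\frac N2\min\Bigl\{\frac{\sqrt{c_0}\,s}{\sqrt\eta},\,c_0^{1/3}s^{2/3}\Bigr\}
 \ge\min\Bigl\{\frac{\sqrt{c_0}}8Nq^{3/2},\,cN^{1/9}\Bigr\}=C_0\log N .
\]
Proposition~\ref{prop:C} gives $T\ge e^{c\log^2N}$, which exceeds the claimed
bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:meta}]
Let $C_0\log N\le\ell\le c_1\sqrt\Theta$, where $c_1=\sqrt{c_0}/4$, and put
$m=\lceil\ell/(sN)\rceil$. Since $sN\le C\le\ell$, we have
$\ell\le sNm\le2\ell$. Thus $m\le4\ell/(h^2N)\le(c_0/(\gamma h))^{1/2}$, and
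\[
 \eta m^2\le c_0,\qquad sm^3\le c_0^{3/2}(h^{1/3}/\gamma)^{3/2}\le c_0 .
\]
Also $h^{8/3}N^2\ge\Theta\ge1$, so $\gamma h\ge h^{4/3}\ge1/N$ and
$\eta\ge N^{-2}$. Now apply Proposition~\ref{prop:C}.
\end{proof}

\section{Proof of the upper bound and sharpness of the exponent}\label{sec:upper}

In this section Assumption~\ref{a2} holds, $N$ is large, and
\begin{equation}\label{eq:range}
 \log N\le\gamma\le N^{1/4},\qquad h\ge N^{-1},\qquad h^3N^2\gamma\le c_2 .
\end{equation}
Let $n=\lceil K(\gamma/h)\log N\rceil$. The constants $c_2\le1$ and $K\ge64$
will be chosen in terms of $(d,M)$, and the generic constants $c,C$ do not
depend on them. From \eqref{eq:range},
\[
 h^2N\le N^{-1/3},\qquad \gamma h\le N^{-5/12},\qquad
 \gamma h/2\le\eta\le\gamma h,\qquad 4n\le N^2 .
\]
For $\lambda=1$, Lemma~\ref{lem:linear}(ii) gives $s\sum\abs{\psi_k}\le1$ and
$\abs{\psi_k}\le(k+1)e^{-kh/(4\gamma)}$. Consequently,
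\begin{equation}\label{eq:free}
 \abs{\psi_ku_0-\beta\psi_{k-1}u_{-1}}\le N^{-10}
 \qquad\text{if }\abs{u_0},\abs{u_{-1}}\le CN^3\text{ and }n\le k\le4n .
\end{equation}

We record some properties of $U$. We have $\Phi(x)=\Phi(Px)$, $x_*=Px_*$ and
$\abs{x_*}\le CN$. The Hessian is bounded by $CN$ and is $CN$-Lipschitz. With
$t=\abs{Px-x_*}$,
\begin{equation}\label{eq:growth}
 \abs{\nabla U(x)}^2\le CN\,(U(x)-U_*),\qquad U(x)-U_*\ge cN\min\{t,t^2\}.
\end{equation}
The first inequality follows from the Hessian bound. For the second, note that
$U(x)\ge U(Px)$ and that $\nabla^2\Phi\succeq NP/(2M)$ on a ball of constant
radius about $x_*$. This gives quadratic growth in the ball, and convexity
gives linear growth outside it.

\subsection{Removing the noise}

Let $A_*=\nabla^2U(x_*)$, and define a Gaussian process by
\[
 G_{k+1}=(1+\beta)G_k-\beta G_{k-1}-sA_*G_k+\zeta_{k+1},\qquad G_0=G_{-1}=0 .
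\]
The matrix $A_*$ commutes with $P$, and its eigenvalues on the range of $P$ lie
in $[N/M,CN]$. By Lemma~\ref{lem:linear}(i) and a union bound, the event
\[
 \mathcal G=\bigl\{\abs{PG_k}\le C\sqrt{(\log N)/N}\ \text{ for all }k\le4n\bigr\}
\]
has probability at least $1-1/N$ for a suitable $C$. It does not depend on the
initial state.

Until the end of Section~\ref{sec:energy} we work on $\mathcal G$, with
$\abs{Z_0}\le N^3$. Then $\abs{X_{-1}}\le CN^3$ by \eqref{eq:V}. Put
$Y_k=X_k-G_k$, $p_k=Y_k-Y_{k-1}$ and $E_k=U(Y_k)-U_*$. By \eqref{eq:HB},
\begin{equation}\label{eq:Y}
 p_{k+1}=\beta p_k-s\bigl(\nabla U(Y_k)+b_k\bigr),\qquad
 b_k=\nabla\Phi(Y_k+G_k)-\nabla\Phi(Y_k)-\nabla^2\Phi(x_*)G_k .
\end{equation}
The curvature met during step $k$ is measured by
\[
 D_k=\ip{p_{k+1}}{\nabla\Phi(Y_{k+1})-\nabla\Phi(Y_k)}\ge0 .
\]

\begin{lemma}[A priori bounds]\label{lem:apriori}
For $0\le k\le4n$,
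\begin{equation}\label{eq:b}
 \abs{b_k}^2\le C(E_k+\log N)\log N,\qquad
 \abs{\ip{Y_k-x_*}{b_k}}\le\frac{C\log N}{\sqrt N}(E_k+1).
\end{equation}
For $2n\le k\le4n$ we have $\abs{Y_k}\le CN$ and $\abs{p_k}\le ChN/\gamma$.
For $2n\le i<j\le4n$,
\begin{equation}\label{eq:sumD}
 \sum_{k=i}^{j-1}D_k\le ChN^2\bigl(1+(j-i)h\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $t=\abs{PY_k-x_*}$. The Hessian bounds give
\[
 \abs{b_k}\le CN\bigl(\min\{1,t\}+\abs{PG_k}\bigr)\abs{PG_k}
 \le C\sqrt{N\log N}\,\min\{1,t\}+C\log N .
\]
With \eqref{eq:growth}, this proves the first part of \eqref{eq:b}. Since
$b_k=Pb_k$, the inner product in the second part is at most $t\abs{b_k}$ in
absolute value. That part then follows from \eqref{eq:growth} and
$t\le N^{-1/2}+\sqrt N\min\{t,t^2\}$.

We also have $\abs{\nabla\Phi(Y_k)+b_k}\le CN$. So \eqref{eq:duhamel} with
$\lambda=1$ and \eqref{eq:free} give $\abs{Y_k}\le CN$ for $n\le k\le4n$.
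Iterating \eqref{eq: Y} from time $n+1$, we obtain for $2n\le k\le4n$
\[
 \abs{p_k}\le CN\beta^{n-1}+CsN/\eta\le ChN/\gamma,\qquad\text{and so}\qquad
 \abs{p_{k+1}-p_k}\le Ch^2N .
\]
Summation by parts gives
\[
 \sum_{k=i}^{j-1}D_k=\ip{p_j}{\nabla\Phi(Y_j)}-\ip{p_i}{\nabla\Phi(Y_i)}
 -\sum_{k=i}^{j-1}\ip{p_{k+1}-p_k}{\nabla\Phi(Y_k)} .
\]
Since $\abs{\nabla\Phi}\le CN$, this proves \eqref{eq:sumD}.
\end{proof}

\subsection{Decay of the modified energy}\label{sec:energy}

Define
\begin{align*}
 H(x,v)&=U(x)-U_*+\abs v^2/2,\\
 \widehat H(x,v)&=H(x,v)+\frac{h^2}{12}\ip v{\nabla^2U(x)v}
 -\frac{h^2}{24}\abs{\nabla U(x)}^2 .
\end{align*}
Because $h^2N\le N^{-1/3}$, the Hessian bound and \eqref{eq:growth} imply, at
every $(x,v)$,
\begin{equation}\label{eq:equiv}
 \tfrac34H\le\widehat H\le\tfrac54H,\qquad
 \abs{v\pm\tfrac h2\nabla U(x)}^2\le4H(x,v).
\end{equation}

\begin{lemma}[Error of one Verlet step]\label{lem:verlet}
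Let $p=hv-\frac{h^2}2\nabla U(x)$, $x^+=x+p$ and
$v^+=p/h-\frac h2\nabla U(x^+)$. Put $D=\ip p{\nabla\Phi(x^+)-\nabla\Phi(x)}$.
If $\abs x$ and $\abs{x^+}$ are at most the bound $CN$ of
Lemma~\ref{lem:apriori}, then
\[
 \widehat H(x^+,v^+)-\widehat H(x,v)\le C\,(h^2D+h^4N^2)\,H(x,v).
\]
\end{lemma}

\begin{proof}
Write $F,F^+$ and $A,A^+$ for the gradients and Hessians of $U$ at $x,x^+$.
Substituting $hv=p+h^2F/2$ and $hv^+=p-h^2F^+/2$ shows that the left side
equals $I_1+I_2+I_3$, where
\begin{align*}
 I_1&=U(x^+)-U(x)-\tfrac12\ip p{F+F^+}+\tfrac1{12}\ip p{(A^+-A)p},\\
 I_2&=\frac{h^2}{12}\bigl(\ip{F^+}{F^+-F-A^+p}+\ip F{F^+-F-Ap}\bigr),\\
 I_3&=\frac{h^4}{48}\bigl(\ip{F^+}{A^+F^+}-\ip F{AF}\bigr).
\end{align*}

The quadratic part of $U$ contributes nothing to $I_1$. Let
$\phi(u)=\Phi(x+up)$. The Euler--Maclaurin formula for $\int_0^1\phi'$ gives
\[
 I_1=-\frac16\int_0^1u\bigl(u-\tfrac12\bigr)(u-1)\,\phi''''(u)\,du .
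\]
Assumption~\ref{a2} implies $\abs{\phi''''}\le M^3\abs p^2\phi''$, and
$\int_0^1\phi''=D$. Hence $\abs{I_1}\le C\abs p^2D$, however long the step is.

Next, $\abs F,\abs{F^+}\le CN$ and the Hessian is $CN$-Lipschitz, so
$\abs{I_2}\le Ch^2N^2\abs p^2$. By \eqref{eq:equiv}, $\abs p^2\le4h^2H(x,v)$,
which gives the required bounds on $I_1$ and $I_2$. Finally,
\[
 \abs F^2+\abs{F^+}^2\le3\abs F^2+CN^2\abs p^2\le CNH(x,v),
\]
and so $\abs{I_3}\le Ch^4N^2H(x,v)$.
\end{proof}

\begin{proposition}[Arrival near the mode]\label{prop:arrival}
For $c_2$ small and $K$ large, on $\mathcal G$,
\[
 \abs{PX_k-x_*}\le\frac{C\log N}{\sqrt N}\qquad\text{for }3n\le k\le4n .
\]
\end{proposition}

\begin{proof}
We consider the steps $2n\le k<4n$. Define
\[
 v_k=\frac{p_k}h-\frac h2\nabla U(Y_k),\qquad
 \widetilde v_k=\beta v_k-\frac shb_k,\qquad H_k=H(Y_k,v_k).
\]
By \eqref{eq:Y}, the Verlet step of Lemma~\ref{lem:verlet} sends
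$(Y_k,\widetilde v_k)$ to $(Y_{k+1},v_{k+1})$, with $p=p_{k+1}$.

\emph{Step 1: the Lyapunov function.} Set
\begin{gather*}
 \cV_k=\frac\eta{8s}\Bigl(\beta\ip{Y_k-x_*}{p_k}+\frac\eta2\abs{Y_k-x_*}^2\Bigr),\\
 \cL_k=\widehat H(Y_k,v_k)+\cV_k,\qquad
 \widetilde\cL_k=\widehat H(Y_k,\widetilde v_k)+\cV_{k+1}.
\end{gather*}
Completing the square and using $s\ge\beta^2h^2$ gives
$\cV_k\ge-\abs{p_k/h}^2/16$. With \eqref{eq:equiv} and
$\abs{Y_k-x_*}^2\le2E_k$, we obtain
\begin{equation}\label{eq:Lequiv}
 \tfrac12H_k\le\cL_k\le C\gamma^2H_k,\qquad
 \widetilde\cL_k\ge\tfrac12H(Y_k,\widetilde v_k).
\end{equation}

\emph{Step 2: dissipation.} Up to an additive constant, $\widehat H(Y_k,\cdot)$
is a quadratic form lying between $\abs v^2/2$ and $\abs v^2$. The vector
$\widetilde v_k$ is the convex combination $\beta v_k+\eta(-sb_k/(h\eta))$, and
$s/(h\eta)\le2/\gamma$. Therefore
\[
 \widehat H(Y_k,\widetilde v_k)-\widehat H(Y_k,v_k)
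 \le-\frac\eta2\abs{v_k}^2+\frac{4\eta}{\gamma^2}\abs{b_k}^2 .
\]
Expanding $\cV_{k+1}$ and using \eqref{eq:Y} gives the identity
\[
 \cV_{k+1}-\cV_k=\frac\eta8\Bigl(\abs{p_{k+1}/h}^2
 -\ip{Y_k-x_*}{\nabla U(Y_k)+b_k}\Bigr).
\]
Here $\ip{Y_k-x_*}{\nabla U(Y_k)}\ge E_k$ by convexity, and
\[
 \abs{p_{k+1}/h}^2\le2\abs{v_k}^2+Ch^2NE_k+4h^2\abs{b_k}^2 .
\]
Add the two increments and apply \eqref{eq:b}, using $h\le1/\gamma$ and
$\log N\le\gamma\le N^{1/4}$. The result is
\[
 \widetilde\cL_k-\cL_k\le-\frac\eta4\abs{v_k}^2
 -\frac\eta8\Bigl(1-\frac C{\log N}\Bigr)E_k+\frac{C\eta\log^2N}{\gamma^2}
 \le-\frac\eta{10}H_k+\frac{C\eta\log^2N}{\gamma^2}.
\]
By \eqref{eq:Lequiv}, there is therefore a constant $c_3\in(0,1)$ with
\begin{equation}\label{eq:diss}
 \widetilde\cL_k\le\Bigl(1-\frac{c_3h}\gamma\Bigr)\cL_k+\frac{Ch}\gamma\log^2N .
\end{equation}

\emph{Step 3: accumulated error.} Lemma~\ref{lem:verlet} and
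\eqref{eq:Lequiv} give
\[
 \cL_{k+1}\le e^{\epsilon_k}\widetilde\cL_k,\qquad
 \epsilon_k=C(h^2D_k+h^4N^2).
\]
By \eqref{eq:sumD} and \eqref{eq:range}, for $2n\le i<j\le4n$,
\[
 \sum_{k=i}^{j-1}\epsilon_k\le Ch^3N^2\bigl(1+(j-i)h\bigr)
 \le Cc_2\Bigl(1+\frac{(j-i)h}\gamma\Bigr).
\]
Choose $c_2$ so that $Cc_2\le c_3/2$ here. Iterating with \eqref{eq:diss} and
summing a geometric series, we get
\[
 \cL_k\le Ce^{-c_3(k-2n)h/(2\gamma)}\cL_{2n}+C\log^2N,\qquad 2n\le k\le4n .
\]
Lemma~\ref{lem:apriori} gives $H_{2n}\le CN^2$, so $\cL_{2n}\le CN^3$. With
$K\ge6/c_3$ it follows that $E_k\le C\log^2N$ for $3n\le k\le4n$. By
\eqref{eq:growth}, $\abs{PY_k-x_*}\le C(\log N)/\sqrt N$. Adding $PG_k$
completes the proof.
\end{proof}

\subsection{From arrival to total variation}

We need only a crude regularization bound, since its constant will appear
inside a logarithm.

\begin{lemma}[Two-step regularization]\label{lem:reg}
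For all states $z,z'$,
\[
 \norm{\delta_zQ^2-\delta_{z'}Q^2}_{\TV}\le CN^{3/2}\abs{z-z'} .
\]
\end{lemma}

\begin{proof}
If $q_z$ is a positive density that is $C^1$ in $z$, integration along a
segment gives
\[
 \norm{q_z-q_{z'}}_{\TV}\le\abs{z-z'}\,\sup_z\int\abs{\nabla_z\log q_z}\,q_z .
\]
Write $z=(x,v)$, and let $\phi_\tau$ be the density of
$\mathcal N(0,\tau^2I)$.

For OBABO, set $\tau=h\sqrt\eta$ and
$\mu(z)=x+h\sqrt\beta\,v-\frac{h^2}2\nabla U(x)$. The density of $Z_1$ is
\[
 q_z(x_1,v_1)=\phi_\tau\bigl(x_1-\mu(z)\bigr)\,
 \phi_{\sqrt\eta}\Bigl(v_1-\sqrt\beta\,
 \Bigl(\frac{x_1-x}h-\frac h2\nabla U(x_1)\Bigr)\Bigr).
\]
Since $\mu$ is $C$-Lipschitz, the supremum above is at most $C/\tau$. A second
step cannot increase total variation.

For BAOAB, set $\tau=\frac h2\sqrt{1-\beta^2}$ and
$\Psi(x)=2x-\frac{h^2}2\nabla U(x)$. Then $I\preceq\nabla\Psi\preceq2I$, so
$\Psi$ is a diffeomorphism with $1$-Lipschitz inverse. Also $\log\det\nabla\Psi$
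is $C$-Lipschitz. Let $u_k$ be the position after the first half drift of step
$k+1$. Then $u_0=x+\frac h2v-\frac{h^2}4\nabla U(x)$, and
\[
 X_{k+1}=(1+\beta)u_k-\beta X_k+\tau\xi_{k+1},\qquad u_1=\Psi(X_1)-u_0 .
\]
Since $V_2=\frac2h(X_2-u_1)-\frac h2\nabla U(X_2)$, the state $Z_2$ is a fixed
function of $(u_1,X_2)$. This pair has density
\[
 q_z(u,x_2)=
 \frac{\phi_\tau\bigl(\bar x-(1+\beta)u_0+\beta x\bigr)\,
       \phi_\tau\bigl(x_2-(1+\beta)u+\beta\bar x\bigr)}{\det\nabla\Psi(\bar x)},
 \qquad \bar x=\Psi^{-1}(u+u_0).
\]
Both $u_0$ and $\bar x$ are $C$-Lipschitz in $z$, so the supremum is again at
most $C/\tau$. In both cases $\tau\ge ch^{3/2}\ge cN^{-3/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Run two chains with the same noise from states $z,z'$ of norm at most $N^3$,
and work on $\mathcal G$. The sequence $(I-P)(X_k-X_k')$ solves the homogeneous
recursion with $\lambda=1$. By \eqref{eq:free}, its norm is at most $N^{-10}$
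for $n\le k\le4n$.

The remaining part $e_k=P(X_k-X'_k)$ satisfies
\[
 e_{k+1}=(1+\beta)e_k-\beta e_{k-1}-sA_*e_k-s(A_k-A_*)e_k,
\]
where $A_k$ is the average of $\nabla^2U$ over the segment from $X'_k$ to
$X_k$. Proposition~\ref{prop:arrival} gives $\norm{A_k-A_*}\le C\sqrt N\log N$
for $3n\le k\le4n$.

Use an orthonormal eigenbasis of $A_*$ on the range of $P$. For each eigenvalue
$\lambda\asymp N$, both $s\lambda$ and $\eta^2/(s\lambda)$ tend to zero
uniformly as $N\to\infty$. By \eqref{eq:im}, the roots have modulus
$\sqrt\beta$ and imaginary parts of size at least $ch\sqrt N$. Define
$w_k=e_k-\theta_2e_{k-1}$ coordinate by coordinate. Taking imaginary parts
shows that
\[
 \abs{e_{k-1}}+\abs{e_k}\le\frac{C\abs{w_k}}{h\sqrt N}.
\]
Since $w_{k+1}=\theta_1w_k-s(A_k-A_*)e_k$, we obtain, for $3n<k<4n$,
\[
 \abs{w_{k+1}}\le\bigl(e^{-\gamma h/2}+Ch\log N\bigr)\abs{w_k}
 \le(1-\gamma h/8)\abs{w_k},
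\]
provided that $\gamma$ is at least a large constant times $\log N$. As
$\abs{w_{3n+1}}\le C$, this gives $\abs{w_{4n}}\le N^{-10}$.

By \eqref{eq:V} and $h\ge1/N$, it follows that $\abs{Z_{4n}-Z'_{4n}}\le N^{-8}$
on $\mathcal G$. Lemma~\ref{lem:reg} now yields
\begin{equation}\label{eq:pair}
 \norm{\delta_zQ^{4n+2}-\delta_{z'}Q^{4n+2}}_{\TV}\le2/N .
\end{equation}

It remains to locate $\pi$. Start from $Z_0\sim\pi$ and apply
\eqref{eq:duhamel} with $\lambda=1$ to \eqref{eq:HB}. Then $X_k$ is the sum of
three terms. The first tends to zero almost surely, the second is bounded by
$CN$, and the third is a centered Gaussian with bounded variance. By
\eqref{eq:V}, $\abs{Z_k}$ is thus at most a term tending to zero plus a term of
mean at most $CN^2$. Stationarity and Markov's inequality give
$\pi\{\abs z>N^3\}\le C/N$. Integrating \eqref{eq:pair} over $z'\sim\pi$ gives
$\norm{\delta_zQ^{4n+2}-\pi}_{\TV}\le C/N\le1/4$.
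\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Recall that $\kappa\asymp N$. For (i), combine Theorem~\ref{thm:lower} with
Theorem~\ref{thm:upper} at $\gamma=C\log N$ and $h=c(\gamma N^2)^{-1/3}$; this
tuning is numerically stable for $N$ large. For (ii), use
Theorem~\ref{thm:upper} when $\alpha>2/3$. When $\alpha<2/3$, use
Theorem~\ref{thm:meta} with $\ell=c\sqrt\Theta$ and
$\Theta=N^{2-3\alpha}/\log^2N$. In (iii), $\gamma\to2$ as $\kappa\to\infty$, so
$h^2N\asymp1$ and $\Theta\asymp\sqrt\kappa$. Apply Theorem~\ref{thm:meta} at the
two ends of the range of $\ell$.
\end{proof}

\section{Consequences, scope and open problems}\label{sec:scope}

The results show how far the theorem of \cite{BR} extends to standard
statistical targets. Failure of acceleration and metastability both persist,
for every admissible data set and without dilation. The linear order $\kappa$
does not persist: under Assumption~\ref{a2}, no lower bound on $T$ that holds
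for all tunings can have exponent larger than $2/3$. Balanced data attain this
exponent, so it is also the worst-case exponent for logistic regression within
Assumption~\ref{a2}, for large $M$.

If the covariates do not span $\R^d$, as with an intercept and a full set of
group indicators, then under Assumption~\ref{a2} the Hessian at the mode has
condition number of order $N$. If they span $\R^d$, that Hessian is well
conditioned, and $\kappa$ measures the contrast between the center and the
tails. In that case the distant starts of Proposition~\ref{prop:Q} are what
rule out a large friction.

The dimension is fixed throughout. As in \cite{BR}, we measure convergence to
the invariant law of the chain and do not estimate its bias. The lower bounds
concern worst-case initial states, and the metastable ones have a prescribed
velocity as well as a prescribed position. We make no claim about warm starts.
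The probability of capture from a random initialization is open, as is the
exact order of the escape time.

The lower bounds also use two features of the model. Replication gives each
hyperplane a weight of order $N$ in Lemma~\ref{lem:bang}. Equal asymptotic
slopes of the loss allow an antiperiodic cycle. Theorem~\ref{thm:upper} needs
neither feature. We do not know whether its exponent is sharp for a given
logistic data set with unbalanced labels, or for covariates drawn from a
continuous distribution.

\end{document}
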